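\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\Exp}{\mathop{\mathrm{Exp}}\nolimits}
\newcommand{\KL}{\mathop{\mathrm{KL}}\nolimits}

\title{How much randomness does a non-convex\\ loss function require?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study competitive on-line learning with a non-convex loss function, where the decision maker has to randomize. Vovk asked for formal statements showing that little randomization is needed to keep the actual loss close to the expected loss. We find how little, counting the random bits $B(n)$ used in the first $n$ rounds and requiring guarantees that hold almost surely on every fixed data sequence. In every non-convex game with bounded losses and finitely many observations, the actual loss can be kept below the expected loss plus $o(N)$ if and only if $\sum_n 2^{-B(n)}/n<\infty$. For the margin $O(\sqrt{N\ln\ln N})$ the answer depends on how fast Minkowski averages of the game become convex. We determine it to within $O(\log\log n)$ bits for all games, and give an exact series test when the convergence is polynomial. For example, with the zero-one loss, $\frac12\log_2n+\beta\log_2\ln\ln n$ bits suffice if and only if $\beta>1/2$. Below these thresholds a single data sequence defeats every value of the random seed.
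\end{abstract}

\section{Introduction}

A decision maker facing a non-convex loss function usually runs an algorithm for the convexified game and samples his decisions from the mixtures it recommends. The algorithm's guarantee concerns his expected loss. A strong law of probability then transfers it to his actual loss, almost surely and for all large $N$. This is the form in which Hannan's theorem \cite{hannan} is usually stated (\cite{CL}, Chapter 4). The procedure consumes fresh randomness in every round.

Vovk \cite{vovk} showed that in convex games with binary observations one can compete with a whole reproducing kernel Hilbert space (RKHS), with regret $O(\sqrt N)$ for all $N$. In his \S8 he observes that for the zero-one loss his algorithm randomizes only to break ties. He suggests that little randomization is therefore needed and that the actual loss will stay close to the expected loss, and he asks for formal statements. In the worst case almost all rounds are ties (Remark~\ref{rem:ties}), so we count random bits instead, and find how far their number can be reduced. Corollaries~\ref{cor:finite} and~\ref{cor:rkhs} show the results in their most concrete form.

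The closest earlier work deals with a fixed horizon or with expected cost. For a fixed horizon, a non-constructive sampling argument shortens the seed to $O(\log N)$ bits (\cite{mikkelsen}, Appendix A; \cite{BLPS}, \S3.9). Competitive analysis studies the expected cost of ``barely random'' algorithms \cite{RWS}. Cosson and Massouli\'e \cite{CM} treat such an algorithm as a team of deterministic agents, one for each seed, and we adopt this point of view. We are not aware of a published necessary and sufficient condition for almost sure guarantees.

As in the interpretation given in \cite{vovk}, our decision maker does not influence the data. For us this is a mathematical assumption: the data sequence is arbitrary but does not depend on the seed. Against an opponent who watches past decisions, linearly many bits are needed already in matching pennies (\cite{BF}; see also \cite{HNU}).

The theorems are stated in \S\ref{sec:main} and illustrated in \S\ref{sec:examples}. The idea of the proof is explained in \S\ref{sec:idea}, its tools are developed in \S\ref{sec:committee}, and it is carried out in \S\ref{sec:proof}. An explicit algorithm for the zero-one loss is given in \S\ref{sec:algorithm}, and \S\ref{sec:further} lists open questions.

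\section{Main result}\label{sec:main}

Let $Y$ be a finite set of $d\ge2$ observations. We identify a decision with its vector of losses, so a \emph{game} is a non-empty compact set $\Gamma\subseteq[0,1]^Y$. Elements of its convex hull $\bar\Gamma$ are \emph{mixed decisions}, and $\lambda(y,z)$ is the $y$th coordinate of $z\in\bar\Gamma$. The task of following mixed decisions is described by this protocol:

\begin{quote}
FOR $n=1,2,\dots$:\\
\hspace*{1.5em}Reality announces a mixed decision $z_n\in\bar\Gamma$.\\
\hspace*{1.5em}Decision Maker chooses $\gamma_n\in\Gamma$.\\
\hspace*{1.5em}Reality announces the observation $y_n\in Y$.\\
END FOR.
\end{quote}

\noindent
In applications $z_n$ is the recommendation of a deterministic learning algorithm. The \emph{excess} of the actual over the expected loss is
\[
 U_N:=\sum_{n=1}^N\bigl(\lambda(y_n,\gamma_n)-\lambda(y_n,z_n)\bigr).
\]

The \emph{seed} is an infinite sequence of independent fair bits. A \emph{budget} is a non-decreasing function $B:\{1,2,\dots\}\to\{0,1,\dots\}$. In a \emph{$B$-strategy}, $\gamma_n$ is a function of $z_1,y_1,\dots,z_{n-1},y_{n-1},z_n$ and the first $B(n)$ bits of the seed. A \emph{rate} is one of the functions
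\[
 r(n)=\sqrt{n\ln\ln n}\qquad\text{or}\qquad r(n)=n^\alpha,\quad 1/2<\alpha<1,
\]
considered for $n\ge16$. We say that:
\begin{itemize}
\item $B$ \emph{suffices} for $r$ if some $B$-strategy has $\limsup_N U_N/r(N)<\infty$ almost surely on every fixed sequence $z_1,y_1,z_2,y_2,\dots$;
\item $B$ \emph{fails} for $r$ if for every $B$-strategy there is a fixed sequence on which $\limsup_N U_N/r(N)=\infty$ for every seed.
\end{itemize}
Sufficiency and failure for \emph{consistency} are defined in the same way, with the conditions $\limsup_N U_N/N\le0$ and $\limsup_N U_N/N>0$, respectively. Failure is a stronger statement than the negation of sufficiency.

\subsection*{Games}

A game is \emph{non-convex} if its superdecision set $\Sigma:=\Gamma+[0,\infty)^Y$ is not convex. The \emph{defect} of a finite family $w=(w_i)$ of non-negative weights is
\[
 e(w):=\max_{z\in\bar\Gamma}\ \min_{\gamma^1,\gamma^2,\ldots\in\Gamma}\ \max_{y\in Y}\
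 \sum_i w_i\bigl(\lambda(y,\gamma^i)-\lambda(y,z)\bigr).
\]
The extrema are attained by compactness. When the weights sum to one, $e(w)$ measures the distance from the Minkowski average $\sum_iw_i\Sigma$ to its convex hull. For real $s\ge1$ put
\[
 \epsilon_s:=\sup\Bigl\{e(w)\ \Bigm|\ \sum_iw_i=1,\ \max_iw_i\le1/s\Bigr\}.
\]
This is non-increasing in $s$. By Lemma~\ref{lem:defect} below, $\epsilon_s\le d/s$, and $\epsilon_1>0$ exactly for non-convex games. A game has \emph{exponent} $\kappa$ if $c_1s^{-\kappa}\le\epsilon_s\le c_2s^{-\kappa}$ for some $c_1,c_2>0$ and all $s\ge1$. Necessarily $\kappa\ge1$, and it is enough to check integer $s$.

\subsection*{The theorems}

Our main result is an exact test.

\begin{theorem}\label{thm:main}
Let the game have exponent $\kappa$, let $r$ be a rate, and let $B$ be a budget. Put
\begin{equation}\label{eq:mu}
 \mu_J:=\max_{2^{2^J}\le n<2^{2^{J+1}}}\Bigl(\frac n{r(n)}\Bigr)^{1/\kappa}2^{-B(n)},
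 \qquad J=2,3,\dots.
\end{equation}
If $\sum_J\mu_J<\infty$, then $B$ suffices for $r$. If $\sum_J\mu_J=\infty$, then $B$ fails for $r$.
\end{theorem}

Without any assumption on $\epsilon_s$, the number of bits is still determined to within $O(\log\log n)$.

\begin{theorem}\label{thm:all}
Let the game be non-convex, let $r$ be a rate, and let $m(n)$ be the least integer $s\ge1$ with $\epsilon_s\le r(n)/n$. If $2^{B(n)}\ge m(n)\phi(n)$ for all large $n$, where $\phi>0$ is non-decreasing and $\sum_n1/(n\phi(n))<\infty$, then $B$ suffices for $r$. If $m(n)2^{-B(n)}$ is unbounded, then $B$ fails for $r$.
\end{theorem}

For consistency the threshold does not depend on the game.

\begin{theorem}\label{thm:cons}
In every non-convex game, $B$ suffices for consistency if
\begin{equation}\label{eq:cons}
 \sum_{n=1}^\infty\frac{2^{-B(n)}}n<\infty,
\end{equation}
and fails for consistency otherwise.
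\end{theorem}

\section{Examples}\label{sec:examples}

\subsection*{Finite games}

Let $\Gamma$ be finite and non-convex. Choose a probability distribution $p$ on $Y$ under which all decisions have different expected losses, and let $\gamma'$ have the smallest. As $\Sigma$ is not convex, $\gamma'$ is not optimal for every observation. So there are $\gamma''\in\Gamma$, $y^*\in Y$ and $h\in(0,1]$ such that
\begin{equation}\label{eq:h}
\begin{gathered}
 \lambda(y^*,\gamma')-\lambda(y^*,\gamma'')\ge h,\\
 \sum_yp(y)\bigl(\lambda(y,\gamma)-\lambda(y,\gamma')\bigr)\ge h
 \quad\text{for all }\gamma\in\Gamma\setminus\{\gamma'\}.
\end{gathered}
\end{equation}
Take $s$ weights equal to $1/s$ and $z=(1-q)\gamma'+q\gamma''$ with $q=h/(2s)$. If all $\gamma^i$ equal $\gamma'$, the sum defining the defect is at least $qh$ at $y^*$. Otherwise its mean under $p$ is at least $h/s-q=q$. Hence $\epsilon_s\ge h^2/(2s)$, and the game has exponent $1$.

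For these games the thresholds apply even to the most basic learning problem. Let Decision Maker see only the past observations, and let his regret be
\[
 R_N:=\sum_{n=1}^N\lambda(y_n,\gamma_n)-\min_{\gamma\in\Gamma}\sum_{n=1}^N\lambda(y_n,\gamma).
\]

\begin{corollary}\label{cor:finite}
In a finite non-convex game, Theorem~\ref{thm:main} (with $\kappa=1$) and Theorem~\ref{thm:cons} hold with $R_N$ in place of $U_N$. In particular:
\begin{itemize}
\item a budget $\log_2\ln n+\beta\log_2\ln\ln n+O(1)$ allows Hannan consistency on all fixed sequences if and only if $\beta>1$;
\item a budget $\frac12\log_2n+\beta\log_2\ln\ln n+O(1)$ allows $R_N\le O(\sqrt{N\ln\ln N})$ almost surely on all fixed sequences if and only if $\beta>1/2$.
\end{itemize}
\end{corollary}

The lower bound needs one extra argument, given in Part III of \S\ref{sec:proof}.

\begin{remark}\label{rem:ties}
The \emph{simple loss game} has $Y=\{0,1\}$, decisions $0$ and $1$, and loss $|y-\gamma|$. Here $\sqrt{n\ln\ln n}$ is the best rate even with unlimited randomness (cf.\ \cite{HLPR}, Appendix C). Indeed, if the $y_n$ are fair coin tosses, the losses are fair coin tosses for each seed, and the law of the iterated logarithm and Fubini's theorem give a fixed bad sequence.

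Further, take any deterministic algorithm whose mixed decisions have regret $O(\sqrt N)$ to both constants, and let $y_n$ always be an observation to which $z_n$ gives probability at most $1/2$. If $t$ of the first $N$ rounds are not randomized, the expected loss is at least $(N+t)/2$. The better constant loses at most $N/2$, so $t=O(\sqrt N)$.
\end{remark}

\subsection*{A fee for hedging}

Every exponent $\kappa\ge1$ occurs. Let $Y=\{0,1\}$, let the decisions be indexed by $\gamma\in[0,1]$, and let
\[
 \lambda(y,\gamma)=|y-\gamma|+\bigl(\gamma(1-\gamma)\bigr)^\kappa .
\]
Each mixed decision is coordinatewise at least one of the form $z=(q,1-q)$. For such $z$ and weights summing to one, the inner maximum in the defect equals
\[
 \Bigl|\sum_iw_i\gamma^i-q\Bigr|+\sum_iw_i\bigl(\gamma^i(1-\gamma^i)\bigr)^\kappa .
\]
By symmetry assume $q\le1/2$. If all $w_i\le1/s$, set $\gamma^i=1$ on a set of weight $q'\in(q-1/s,q]$ and $\gamma^i=(q-q')/(1-q')\le2/s$ elsewhere. This gives $\epsilon_s\le(2/s)^\kappa$.

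Conversely, take $s$ equal weights and $q=1/(2s)$, and let $t$ be the mean of $\min(\gamma^i,1-\gamma^i)$. The first term is at least $1/(2s)-t$, and by Jensen's inequality the second is at least $(t/2)^\kappa$. Hence $\epsilon_s\ge(8s)^{-\kappa}$.

\subsection*{A forbidden interval}

Take the loss $|y-\gamma|$ with $Y=\{0,1\}$ and $\gamma\in[0,\frac13]\cup[\frac23,1]$. The same construction gives $\epsilon_6=0$, so $m(n)\le6$. By Theorems~\ref{thm:all} and~\ref{thm:cons}, condition (\ref{eq:cons}) is the exact test for every rate. In this game the margin $\sqrt{N\ln\ln N}$ costs no more randomness than consistency.

\subsection*{RKHS as benchmark classes}

Let $Y=\{0,1\}$, and let Decision Maker be shown a datum $x_n\in\mathbf X$ in place of $z_n$. Let $\mathcal F$ be an RKHS on $\mathbf X$ whose kernel satisfies $K(x,x)\le\mathbf c^2$ for all $x$. The \emph{exposure} of a rule $D:\mathbf X\to\bar\Gamma$ is $\Exp_D(x):=\lambda(1,D(x))-\lambda(0,D(x))$. Theorem 1 of \cite{vovk}, applied to $\bar\Gamma$, gives a deterministic algorithm producing $z_n\in\bar\Gamma$ such that
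\begin{equation}\label{eq:vovk}
 \sum_{n=1}^N\lambda(y_n,z_n)\le\sum_{n=1}^N\lambda(y_n,D(x_n))
 +\frac{\sqrt{1+\mathbf c^2}}2\bigl(\|\Exp_D\|_{\mathcal F}+1\bigr)\sqrt N
\end{equation}
for all $N$ and all $D$ with $\Exp_D\in\mathcal F$.

\begin{corollary}\label{cor:rkhs}
Let the game have exponent $\kappa$, and let
\[
 B(n)=\frac1{2\kappa}\log_2n+\beta\log_2\ln\ln n+O(1).
\]
If $\beta>1-1/(2\kappa)$, there is a $B$-strategy whose actual loss, almost surely on every fixed sequence, satisfies (\ref{eq:vovk}) with an additional term $O(\sqrt{N\ln\ln N})$ that does not depend on $D$.

Suppose $\beta\le1-1/(2\kappa)$, $\mathbf X=[0,1]$, and $\mathcal F$ contains the affine functions. Then there is a rule $D$ with $\Exp_D\in\mathcal F$ such that, for every $B$-strategy, some fixed sequence makes the regret to $D$ divided by $\sqrt{N\ln\ln N}$ unbounded above for every seed.
\end{corollary}

\begin{proof}
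Here $\mu_J$ is of order $J^{-\beta-1/(2\kappa)}$. The first claim follows by feeding the $z_n$ of (\ref{eq:vovk}) to the strategy of Theorem~\ref{thm:main}.

For the second, let $[t_0,t_1]$ be the range of $\lambda(1,z)-\lambda(0,z)$ over $\bar\Gamma$. Let $D(x)$ be the coordinatewise smallest $z\in\bar\Gamma$ for which this difference is $t_0+x(t_1-t_0)$. Then $\Exp_D$ is affine, and for each $z\in\bar\Gamma$ there is $x(z)$ with $D(x(z))\le z$. Showing a strategy the data $x_n=x(z_n)$ turns it into a strategy in the protocol of \S\ref{sec:main}, and its regret to $D$ is at least $U_N$. Apply Theorem~\ref{thm:main}.
\end{proof}

The case discussed in \cite{vovk} is the simple loss game with the Sobolev space on $\mathbb R$. Its threshold is $\beta=1/2$. The lower bound follows from Corollary~\ref{cor:finite}, using $x_n\equiv0$ and the two rules with exposures $\pm e^{-|x|}$.

\section{Idea of the proof of Theorem \ref{thm:main}}\label{sec:idea}

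This section is informal and is not used later. Consider the simple loss game near round $N$, and regard the $k=2^{B(N)}$ prefixes of the seed as members of a committee.

By playing against the majority of any $s$ members, Reality raises their total excess at a constant speed. He can therefore push each of about $N/r(N)$ chosen members above $r(N)$ at some moment. If he could do this whenever $N$ doubles, the relevant series would have a term $N/(r(N)k)$ for each power of two.

However, an attack makes Reality predictable to the members who are not attacked. They can profit in most of its rounds and build up a reserve of nearly $N$. This protects them until the rate $r$ itself is nearly that large, which happens around round $N^2$ for the smallest rate. Large attacks are thus possible only at doubly exponential intervals, and this explains the blocks in (\ref{eq:mu}).

The main task is to make sure that the profit is always collected. We control a weighted sum of two quantities: the mean excess of the $s$ worst members, and, with a very small coefficient, the mean excess of a larger group of worst members. If the first quantity becomes large, the second must become very negative.

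\section{The committee}\label{sec:committee}

\subsection*{Defects}

Part (c) of the following lemma is a version of the Shapley--Folkman lemma \cite{starr}.

\begin{lemma}\label{lem:defect}
\begin{enumerate}
\item[(a)] We have $0\le e(w)\le\sum_iw_i$ and $e(tw)=te(w)$ for $t\ge0$. Replacing several weights by their sum does not decrease the defect. Moreover, $\epsilon_1=e(1)$, and this is positive if and only if the game is non-convex.
\item[(b)] Adjoining a weight $v\le\frac1d\sum_iw_i$ to $w$ does not increase the defect.
\item[(c)] $e(w)\le d\max_iw_i$.
\item[(d)] $\epsilon_{4ds}\le\epsilon_s/2$.
\item[(e)] Let the game have exponent $\kappa$. If $w_1\ge w_2\ge\cdots$ have sum at most $1$ and $0<dw_1\le\sum_{i>M}w_i$ for an integer $M\ge1$, then $e(w)\le c_2(\kappa/M)^\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For non-negativity take a $z$ minimizing one coordinate. Merging weights restricts the minimum, which also gives $\epsilon_1=e(1)$. The equality $e(1)=0$ means $\bar\Gamma\subseteq\Sigma$, that is, convexity of $\Sigma$. The remaining claims are immediate.

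(b) We may assume $W:=\sum_iw_i>0$. By Carath\'eodory's theorem, $z\in\bar\Gamma$ is a mixture of $d+1$ decisions. One of them, $\gamma$, has coefficient at least $1/(d+1)\ge v/(W+v)$. So $(W+v)z=v\gamma+Wz'$ for some $z'\in\bar\Gamma$. Assign $\gamma$ to the new weight, and assign to the old weights decisions that are optimal for $z'$.

(c) Apply (a) to the $d$ largest weights (to all weights if there are fewer), and adjoin the others by (b).

(d) Let the weights sum to one and be at most $1/(4ds)$. Choose a subfamily with sum $W\in[1/4,1/2]$. Its defect is at most $W\epsilon_s$, and the other weights can be adjoined by (b).

(e) Put $W_l:=\sum_{i\ge l}w_i$. For each $l\le M$, part (b) gives
\[
 e(w)\le e(w_l,w_{l+1},\dots)\le W_l\,\epsilon_{W_l/w_l}
 \le c_2\bigl(w_lW_l^{1/\kappa-1}\bigr)^\kappa .
\]
Since $\kappa\ge1$, we have $w_lW_l^{1/\kappa-1}\le\int_{W_{l+1}}^{W_l}t^{1/\kappa-1}\,\mathrm dt$. These $M$ integrals sum to at most $\kappa$, so one of them is at most $\kappa/M$.
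\end{proof}

\subsection*{Capped weights}

For integers $1\le s\le k$, let $\Delta_s$ be the set of probability vectors in $\mathbb R^k$ with all entries at most $1/s$. The next lemma is the known bound for capped exponential weights (see \cite{WK}). We include its proof for completeness.

\begin{lemma}\label{lem:capped}
Given $T$, one can choose $v_n\in\Delta_s$ as a function of $g_1,\dots,g_{n-1}$ so that, for all $g_1,g_2,\ldots\in[-1,1]^k$, all $t\le T$ and all $v\in\Delta_s$,
\[
 \sum_{n=1}^t\langle v,g_n\rangle\le\sum_{n=1}^t\langle v_n,g_n\rangle+\sqrt{2T\ln(k/s)}.
\]
\end{lemma}

\begin{proof}
The case $s=k$ is trivial. Otherwise let $\eta=\sqrt{2\ln(k/s)/T}$ and let $v_1$ be uniform. Given $v_n$ and $g_n$, let $\tilde v$ be the probability vector proportional to $(v_{n,i}e^{\eta g_{n,i}})_i$, and let $v_{n+1}$ minimize the relative entropy $\KL(\cdot\|\tilde v)$ over $\Delta_s$. The Pythagorean inequality for relative entropy and Hoeffding's lemma give
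\[
 \KL(v\|v_{n+1})\le\KL(v\|\tilde v)\le\KL(v\|v_n)-\eta\langle v-v_n,g_n\rangle+\eta^2/2.
\]
Sum over $n\le t$ and use $\KL(v\|v_1)\le\ln(k/s)$.
\end{proof}

\subsection*{Stages}

We now let the weights steer $k$ members. Controlling a vector of payoffs through its weighted sums goes back to Blackwell \cite{blackwell}, and it is used in boosting to control all but a few coordinates \cite{freund}.

A \emph{stage} has an allowance $a>0$, integers $1\le s\le s'\le k$, numbers $\tau\in[0,1/8]$ and $\delta\ge0$, and a deadline at most $T$ rounds away. Member $i$ has a \emph{score} $u_i$, initially $0$, and is \emph{frozen} once $u_i>a$. Two fresh copies of the algorithm of Lemma~\ref{lem:capped} are run, on $\Delta_s$ and on $\Delta_{s'}$. Round $n$ of the stage proceeds as follows.
\begin{enumerate}
\item The two copies output $v$ and $v'$. Set $w:=(1-\tau)v+\tau v'$, so that all $w_i\le1/s$.
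\item Frozen members take an arbitrary fixed decision. The others take decisions $\gamma^i$ such that
\begin{equation}\label{eq:balance}
 \sum_{i\text{ not frozen}}w_i\bigl(\lambda(y,\gamma^i)-\lambda(y,z_n)\bigr)\le\delta
 \quad\text{for all }y\in Y.
\end{equation}
\item Set $g_i:=\lambda(y_n,\gamma^i)-\lambda(y_n,z_n)$ for unfrozen members and $g_i:=0$ for frozen ones. Add $g$ to the scores and pass it to both copies.
\end{enumerate}
Step 2 is possible if the defect of the unfrozen weights is at most $\delta$; we will check this in each application. The stage ends with an \emph{alarm} as soon as at least $s$ members are frozen. Otherwise it ends \emph{quietly} at its deadline.

\begin{lemma}\label{lem:stage}
Suppose $\delta T+\sqrt{2T\ln(k/s)}\le a/4$. If the stage ends with an alarm, then $\tau>0$, all but fewer than $s'$ members have final score below $-a/(4\tau)$, and $a/(4\tau)\le T$.
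\end{lemma}

\begin{proof}
Let $\bar u_s$ be the mean of the $s$ largest final scores, and define $\bar u_{s'}$ likewise. In every round $\langle w,g\rangle\le\delta$. Adding the two bounds of Lemma~\ref{lem:capped} with coefficients $1-\tau$ and $\tau$, we obtain
\[
 (1-\tau)\bar u_s+\tau\bar u_{s'}\le\delta T+\sqrt{2T\ln(k/s)}\le a/4.
\]
At an alarm $\bar u_s>a$, so $\tau\bar u_{s'}<-a/4$. Hence $\tau>0$, and the $s'$th largest score is below $-a/(4\tau)$. Finally, no score is below $-T$.
\end{proof}

Call a member \emph{exceptional} in a quiet stage if it is frozen, and in a stage with an alarm if its final score is at least $-a/(4\tau)$. There are fewer than $s$ exceptional members in the first case and fewer than $s'$ in the second. A member that is not exceptional is never frozen. Its score is therefore its true excess within the stage, and this never exceeds $a$.

\section{Proof of Theorems \ref{thm:main}--\ref{thm:cons}}\label{sec:proof}

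\subsection*{The reserve}

All three upper bounds use the same strategy with different parameters. \emph{Epoch} $j$ consists of the rounds $2^j\le n<2^{j+1}$. In this epoch Decision Maker simulates a committee of $k_j:=2^{B(2^j)}$ members and copies the one indexed by the first $B(2^j)$ bits of the seed. Before a sufficiently large epoch $j_0$ he takes an arbitrary fixed decision.

The stages of epoch $j$ have parameters $s_j\ge k_j/j^2$, $s'_j$, $\tau_j$, $\delta_j$ and $T=2^j$, and their deadline is the end of the epoch. Their allowances are set by a \emph{reserve} $c$, initially $0$:
\begin{itemize}
\item At the start of epoch $j$, add $\rho_j:=1+8\bigl(\delta_j2^j+2\sqrt{2^j\ln j}\bigr)$ to $c$.
\item While rounds of the epoch remain, run a stage with $a:=c/2$.
\item After a quiet stage subtract $a$ from $c$. After an alarm add $a/(4\tau_j)$ to $c$.
\end{itemize}
Only the last stage of an epoch can be quiet. So each stage starts with $c\ge\rho_j\ge1$, and Lemma~\ref{lem:stage} applies. We record three facts:
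\begin{equation}\label{eq:reserve}
\begin{gathered}
 \text{the only decrease of $c$ is a halving, at most once per epoch;}\\
 \text{an alarm in epoch $j$ multiplies $c$ by $1+1/(8\tau_j)$;}\\
 \text{just after that alarm, $c\le2^{j+1}$.}
\end{gathered}
\end{equation}
The last holds because before the alarm $c\le c/(8\tau_j)=a/(4\tau_j)\le2^j$.

On a fixed sequence, the stages and their exceptional members do not depend on the seed. The \emph{risk} of a stage is the fraction of its members that are exceptional.

\begin{lemma}\label{lem:account}
If the risks have a finite sum, then almost surely $U_N\le\sum_{i=j_0}^j\rho_i+O(1)$, where $j$ is the epoch containing $N$.
\end{lemma}

\begin{proof}
By the Borel--Cantelli lemma, almost surely the copied member is exceptional in only finitely many stages. Over any other stage, including the final update of $c$, the sum $U+c$ does not increase. Inside such a stage, $U$ exceeds its initial value by at most $a\le c$. Between stages $U+c$ changes only by the deposits $\rho_i$.
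\end{proof}

If $\delta_j=O(r(2^j)/2^j)$, then $\rho_j=O(r(2^j))$. Since $r(2n)\ge\sqrt2\,r(n)$, the bound of Lemma~\ref{lem:account} is then $O(r(N))$.

\subsection*{Proof: Part I}

Here we prove sufficiency. In each case we choose the parameters, check step~2, and sum the risks.

\emph{Theorem \ref{thm:main}.} Suppose $\sum_J\mu_J<\infty$, and put
\begin{gather*}
 M_j:=\bigl\lceil(2^j/r(2^j))^{1/\kappa}\bigr\rceil,\qquad
 s_j:=\lceil k_j/j^2\rceil,\qquad s'_j:=2(s_j+M_j),\\
 \tau_j:=2d/s_j,\qquad \delta_j:=c_2(\kappa/M_j)^\kappa=O(r(2^j)/2^j).
\end{gather*}
We have $M_j/k_j\to0$, and $M_j$ grows exponentially. So there is $\theta>0$ such that $s'_j\le k_j$ and $1/(8\tau_j)\ge2^{\theta j}$ for all large $j$.

During a stage fewer than $s_j$ members are frozen. Together with the $M_j$ unfrozen members of largest $w$-weight, they carry at most half of $v'$. The other unfrozen members therefore have total $w$-weight at least $\tau_j/2=d/s_j\ge d\max_iw_i$. By Lemma~\ref{lem:defect}(e), step 2 is possible.

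A quiet stage in epoch $j$ has risk at most $1/j^2$, so these risks have a finite sum. Now suppose that the epochs $2^J\le j<2^{J+1}$, where $2^J\ge j_0$, contain $t\ge1$ alarms. By (\ref{eq:reserve}), just after the last of them
\[
 2^{\theta2^Jt}\,2^{-2^J}\le c\le2^{2^{J+1}},
\]
so $t\le3/\theta$. Each of these alarms has risk at most $s'_j/k_j=O(4^{-J}+\mu_J)$. The total risk is finite, and Lemma~\ref{lem:account} applies.

\emph{Theorem \ref{thm:all}.} Put
\[
 s_j:=\lceil16m(2^j)+k_j/j^2\rceil,\quad s'_j:=2s_j,\quad\tau_j:=1/8,\quad\delta_j:=r(2^j)/2^j.
\]
Then $s'_j/k_j\le\pi_j:=34/\phi(2^j)+2/j^2$ for large $j$. The sequence $\pi_j$ is non-increasing and, by Cauchy condensation, summable. In particular $s'_j\le k_j$ for large $j$.

The unfrozen members carry at least half of $v'$, so their total $w$-weight lies in $[1/16,1]$. Each has weight at most $1/(16m(2^j))$. Their defect is thus at most $\epsilon_{m(2^j)}\le\delta_j$.

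Every stage of epoch $j$ has risk at most $\pi_j$. An alarm doubles $c$, so if the $t$th alarm occurs in epoch $j$, then $2^{t-j}\le2^{j+1}$ by (\ref{eq:reserve}), that is, $j\ge(t-1)/2$. Since $\pi_j$ is non-increasing and summable, the total risk is finite.

\emph{Theorem \ref{thm:cons}.} By (\ref{eq:cons}), $\sum_j1/k_j<\infty$. Choose integers $s_j\ge k_j/j^2$ with $s_j\to\infty$ and $\sum_js_j/k_j<\infty$. Put $s'_j:=s_j$, $\tau_j:=0$ and $\delta_j:=d/s_j$. Step 2 is possible by Lemma~\ref{lem:defect}(c). By Lemma~\ref{lem:stage} there are no alarms, so the total risk is at most $\sum_js_j/k_j$. As $\rho_j=o(2^j)$, Lemma~\ref{lem:account} gives consistency.

\subsection*{Attacks}

Fixing the seed gives a deterministic strategy. We construct a bad sequence in advance, by simulating selected strategies of this kind.

\begin{lemma}\label{lem:attack}
For each non-convex game there is a constant $C$ with the following property. Let $s$ deterministic strategies, a history of $n_0$ rounds, and a level $H\ge n_0+1$ be given, and suppose $\epsilon_{3s}>0$. Then the history can be continued so that each of the strategies has $U_n>H$ for some $n\le CH/\epsilon_{3s}$.
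\end{lemma}

\begin{proof}
Take positive weights at most $1/(3s)$, with sum $1$ and defect at least $\epsilon_{3s}/2$. Merge them into $s$ consecutive groups, ending the $i$th group when the partial sum first reaches $i/s$. The resulting weights $w_1,\dots,w_s$ lie in $[2/(3s),4/(3s)]$. By Lemma~\ref{lem:defect}(a,b), every subfamily of at least $2d$ of them has defect at least $\epsilon_{3s}/2$.

Give weight $w_i$ to the $i$th strategy, and call it \emph{alive} until its excess $U^i$ first exceeds $H$. While at least $2d$ strategies are alive, choose $z_n$ attaining the defect of their weights. Then choose $y_n$ maximizing their weighted excess in that round. Consider
\[
 V:=\sum_{i\text{ alive}}w_i(H+1-U^i).
\]
Initially $V\le2H$. Each term is non-negative up to and including the moment of its removal, and each round lowers $V$ by at least $\epsilon_{3s}/2$. So this phase ends by round $n_0+4H/\epsilon_{3s}\le5H/\epsilon_{3s}$.

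The fewer than $2d$ remaining strategies are attacked in turn. The excess of a single strategy can be raised by $e(1)=\epsilon_1$ per round. An attack that starts by round $t$, where $t\ge H$, therefore ends by round $t+2t/\epsilon_1+1\le4t/\epsilon_1$. We can take $C=5(4/\epsilon_1)^{2d}$.
\end{proof}

\begin{lemma}\label{lem:sweep}
Let $N_1<N_2<\cdots$, and let $s_t$ be positive integers with $\sum_ts_t2^{-B(N_t)}=\infty$. There are sets $S_t\subseteq\{0,1\}^{B(N_t)}$ with $|S_t|\le s_t$ such that every seed has a prefix in $S_t$ for infinitely many $t$.
\end{lemma}

\begin{proof}
Order the seeds lexicographically. The strings of length $B(N_t)$ partition them into consecutive intervals, and each partition refines the previous one. Let $S_t$ consist of $\min(s_t,2^{B(N_t)})$ consecutive intervals, starting where $S_{t-1}$ ended and wrapping around from the last interval to the first. The total measure of these sets is infinite, so they go around the whole space infinitely often.
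\end{proof}

\subsection*{Proof: Part II}

Here we prove failure. Fix a $B$-strategy.

\emph{Theorem \ref{thm:main}.} Suppose $\sum_J\mu_J=\infty$. The series diverges over the even $J$ or over the odd $J$. Let $N_0<N_1<\cdots$ be points attaining the maxima (\ref{eq:mu}) for $J$ of that parity. Then $r(N_t)\ge\sqrt{N_t}>N_{t-1}$. Choose $A_t\ge2$ tending to infinity so slowly that $H_t:=A_tr(N_t)$ satisfies
\[
 N_t/H_t\to\infty,\qquad\sum_t(N_t/H_t)^{1/\kappa}2^{-B(N_t)}=\infty.
\]
Put $s_t:=\lfloor c_3(N_t/H_t)^{1/\kappa}\rfloor$ with $c_3:=\frac13(c_1/C)^{1/\kappa}$. After dropping finitely many $t$, we have $s_t\ge1$, $CH_t/\epsilon_{3s_t}\le N_t$, and $\sum_ts_t2^{-B(N_t)}=\infty$.

Take the sets $S_t$ of Lemma~\ref{lem:sweep}. Each string in $S_t$ determines the strategy up to round $N_t$. Having constructed $N_{t-1}$ rounds, apply Lemma~\ref{lem:attack} with level $H_t$ to these strategies, repeating some of them if $|S_t|<s_t$. Fill any remaining rounds up to $N_t$ arbitrarily. This defines one infinite sequence. For every seed there are infinitely many $t$ such that $U_n>A_tr(N_t)\ge A_tr(n)$ for some $n\in(N_{t-1},N_t]$, as required.

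\emph{Theorem \ref{thm:all}.} Choose $N_t$ recursively so that
\[
 m(N_t)>3(4d)^t2^{B(N_t)},\qquad H_t:=2^tr(N_t)/C\ge N_{t-1}+1.
\]
Let $s=2^{B(N_t)}$. The definition of $m$ and Lemma~\ref{lem:defect}(d) give $\epsilon_{3s}>2^tr(N_t)/N_t$, so $CH_t/\epsilon_{3s}\le N_t$. For each $t$ apply Lemma~\ref{lem:attack} to all $s$ prefixes, and conclude as before.

\emph{Theorem \ref{thm:cons}.} Suppose (\ref{eq:cons}) is false. Take an integer $Q\ge4/\epsilon_1$ and put $N_t:=Q^t$. Since $B$ is non-decreasing, $\sum_t2^{-B(N_t)}=\infty$, and Lemma~\ref{lem:sweep} applies with $s_t=1$. Let all $z_n$ equal one mixed decision attaining $e(1)$. In the rounds $N_{t-1}<n\le N_t$, choose $y_n$ so that the excess of the strategy determined by $S_t$ grows by at least $\epsilon_1$. For that strategy,
\[
 U_{N_t}\ge\epsilon_1(N_t-N_{t-1})-N_{t-1}\ge\epsilon_1N_t/2.
\]
Every seed suffers this infinitely often. The three theorems are proved.

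\subsection*{Proof: Part III}

It remains to prove Corollary~\ref{cor:finite}. In a finite game, exponential weights with a decreasing learning rate deterministically produce mixed decisions with regret $O(\sqrt N)$ for all $N$ (\cite{CL}, \S2.3). Following them gives $R_N\le U_N+O(\sqrt N)$, which proves sufficiency. Failure for consistency was proved with a constant $z_n$, and in that case $R_N\ge U_N$.

For failure at rate $r$, it is enough to prove Lemma~\ref{lem:attack} with $R_n$ in place of $U_n$ and with the deadline $9sH/h^2$, where $h$ is from (\ref{eq:h}). This deadline is at most $(9d/h^2)H/\epsilon_{3s}$, so Part II then applies unchanged.

Let $U^i$ now be the regret of strategy $i$ to the constant $\gamma'$. Call the strategy alive until $U^i>H$, and put $V:=\sum_{i\text{ alive}}(H+1-U^i)$. Initially $V\le2sH$. If some alive strategy takes a decision other than $\gamma'$, then by (\ref{eq:h}) some observation lowers $V$ by at least $h$, and we choose it. There are at most $2sH/h$ such rounds. In every other round we choose $y^*$. This leaves $V$ unchanged and increases the advantage of $\gamma''$ over $\gamma'$ by at least $h$.

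After $t$ rounds of the attack this advantage is at least $-H-2sH/h+h(t-2sH/h)$. A strategy that is still alive has $U^i\ge-V\ge-2sH$. Its regret to $\gamma''$ is therefore at least $ht-7sH/h$, which exceeds $H$ once $t>8sH/h^2$. So each strategy has had $R_n>H$ by round $n_0+1+8sH/h^2\le9sH/h^2$.

\section{The algorithm}\label{sec:algorithm}

For the simple loss game, step 2 of a stage needs only sorting. Use the parameters chosen for Theorem~\ref{thm:main}, with $d=2$, $\kappa=1$ and $\delta_j=1/M_j$. Let $q_n$ be the probability that $z_n$ gives to the decision $1$. A round $n$ of epoch $j$ is played as follows.

\begin{quote}
Compute $w$, and let $W$ be the total weight of the unfrozen members.\\
Set $G:=q_nW$.\\
FOR the unfrozen members $i$, in order of decreasing $w_i$:\\
\hspace*{1.5em}if $w_i\le G$, set $\gamma^i:=1$ and $G:=G-w_i$; otherwise set $\gamma^i:=0$.\\
END FOR.\\
Output the decision of the member indexed by the seed.\\
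Read $y_n$, and update the scores and the two weight vectors.\\
If the stage has ended, update the reserve.
\end{quote}

The left-hand side of (\ref{eq:balance}) is $\pm G$ for the final value of $G$. If no member takes the decision $0$, then $G=0$. Otherwise consider the last member that does. Its weight exceeds both $G$ and the total weight of all later members. By the weight estimate in Part I, it is not among the $M_j$ heaviest. So $G\le1/M_j$, as required.

The projection in Lemma~\ref{lem:capped} has the form $v_i=\min(1/s,\xi\tilde v_i)$, and $\xi$ is also found by sorting. A round thus takes $O(k_j\log k_j)$ operations on real numbers. For the budgets in the second item of Corollary~\ref{cor:finite}, this is $n^{1/2+o(1)}$.

\section{Directions of further research}\label{sec:further}

\subsection*{Games without an exponent}

Our tests for rates are exact when $\epsilon_s$ decays like a power of $s$ or eventually vanishes. For other games Theorem~\ref{thm:all} leaves a gap of order $\log\log n$ bits. We do not know whether the exact test is determined by the function $\epsilon_s$ alone.

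\subsection*{The constant in the iterated logarithm}

In the simple loss game, fresh randomness gives $\limsup_NU_N/\sqrt{N\ln\ln N}\le1/\sqrt2$, and this is optimal. Our proof gives a larger constant. It is open whether $1/\sqrt2$ can be reached with every budget that passes the test of Theorem~\ref{thm:main}.

\end{document}
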